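# Order-Optimal Contract Fulfillment from Censored Feedback in Smoothed M/G/∞ Auction Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bidder must win given numbers of items in second price auctions, for contracts with overlapping targeting and different deadlines, or pay a penalty for each missing item. Its rivals enter and leave as in an $M/G/\infty$ queue, so prices may be correlated across the whole horizon. We assume price densities bounded above and below, a bounded mean level of competition, known item arrival rates, and deadlines separated by a fixed fraction of the horizon. We give one policy, which has no model of the rivals and sees only the prices of the items it wins, and bound its regret by an explicit sum over the autocovariance of the market.

When demands are proportional to the horizon, supply is adequate, and the rivals compete with the last contracts to expire, we prove a matching lower bound. It holds even for policies that know the law of the market and see every present rival and its departure date. The constants depend on neither the horizon $T$ nor the distribution of sojourn times. For sojourn tails $u^{-\alpha}$, the optimal regret has order $\log T$ if $\alpha>2$, $\log^2T$ if $\alpha=2$, and $T^{2-\alpha}$ if $1<\alpha<2$. In more persistent markets, receding horizon control with the exact mean supply curve can be worse by an unbounded factor.

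**Keywords.** Computational Advertising; Real-time Bidding; Second Price Auction; Regret; Long-Range Dependence; Censored Feedback

## 1 Introduction

Much display advertising is sold one impression at a time, in auctions held while a page loads. Advertisers usually reach these auctions through a Demand Side Platform (DSP). The DSP promises to deliver a number of impressions from a target audience by a deadline. It holds many such contracts, their audiences overlap, and it learns the price of an impression only by winning it.

Kinnear, Mazumdar and Marbach [10] model the competing bidders as the customers of an $M/G/\infty$ queue. Averaging over the queue gives a *supply curve*, which they propose as the information state of the DSP. They reduce the resulting deterministic problem to a finite convex program, and re-solve it over a receding horizon to absorb randomness.

Averaging discards the market's memory. A rival who stays for a week affects prices all week, and that effect does not average out over a three-day contract. This paper asks how much the memory costs, and how much a DSP must know about the market to keep that cost near its minimum.

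### 1.1 Literature Review

Deterministic contract management is solved in [14] for a common deadline and in [10] for different deadlines and time-varying supply. The latter evaluates receding horizon control by simulation and gives no guarantee in its stochastic market.

For independent, identically distributed requests with smooth values, logarithmic regret goes back to Lueker [12]. See Jasin [9] for re-solving in networks, Bray [5] for matching bounds, Besbes, Kanoria and Kumar [4] for the role of smoothness, and Lyu [13] for a method that avoids re-solving. Xu et al. [17] and Feng, Jiang and Wang [7] obtain polylogarithmic regret for independent, non-identical requests, given one historical sample per period and further regularity.

Less is known under dependence. Vera and Banerjee [16] allow dependent arrivals of finitely many types when sufficiently accurate forecasts are available. The closest model-free result is that of Balseiro, Lu and Mirrokni [3]. Their dual descent method handles ergodic, periodic and corrupted inputs without smoothness, with regret bounds of order $\sqrt T$ or more. Yang, Zuo and Kim [18] bound the constraint violation of receding horizon pacing in terms of forecast errors. We know of no earlier result that determines the optimal regret as a function of the market's correlations.

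We borrow several ideas. Doubling epochs appear in [1], and the link between regret and errors in predicting the hindsight price is central to [5, 16]. Biasing a censored estimate so that acting on it reveals the missing data is an idea of Ganchev et al. [8]. Our comparison of plans is a lattice argument of Topkis [15]. The mean squared difference between successive window averages is the Allan variance [2]. The $M/G/\infty$ queue is a classical model of long-range dependence [6].

### 1.2 Contributions

All results assume smooth supply and separated deadlines (Assumptions 2.1 and 3.1).

We first give a policy that uses only censored feedback. On every market path, its regret is at most a constant times $\log T$ plus a weighted sum of $O(\log T)$ squared differences between window averages of the supply curves (Theorem 5.1). Neither stationarity nor non-degeneracy is needed. For stationary markets with summable mixing coefficients, the regret is $O(\log T)$.

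Our main result, Theorem 7.1, concerns a smoothed form of the queueing market of [10], and also markets driven by one reversible Markov factor. If $c$ is the autocovariance of the market, the policy has regret at most a constant times
$$\Psi(T)=\sum_{\tau=1}^T\frac1\tau\Big(1+\sum_{u=0}^{\tau-1}\big(c(u)-c(\tau)\big)\Big).\tag{1}$$
For large, feasible contracts (Assumption 7.1), every policy has regret at least of this order, even with full knowledge of the market's law and present state. Such knowledge therefore improves regret by at most a constant factor, however slowly the market mixes.

The two bounds meet for the following reason. The upper bound pays for changes between successive windows, and the lower bound pays for changes that cannot be foreseen. A rival who stays throughout contributes to neither. Departures can be foreseen, but they occur at the same rate as entries, which cannot.

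Finally, receding horizon control with the exact mean supply curve has no such guarantee (Proposition 7.3). Its regret can be linear when the optimum is logarithmic.

### 1.3 Outline

Sections 2 and 3 describe the market and the contracts. Section 4 collects facts about planning and estimation. Section 5 gives the policy, Section 6 the lower bound, and Section 7 shows that they match. The remaining proofs are in the Appendix.

## 2 Market Model and Supply Curves

### 2.1 Supply Side

There are periods $t\in[T]=\{1,\dots,T\}$, with $T\ge2$, and item types $j\in[M]$. The *market* is a process $(\mathbf M_t)$ on a standard Borel space, which the DSP cannot influence.

Given the whole market path, the periods are independent. At most one item arrives in period $t$, and it has type $j$ with a deterministic probability $\lambda_j(t)$. Its price $\pi_t\ge0$, the highest competing bid, has a distribution function $W_j(\cdot,t)$ determined by $\mathbf M_t$. A bid $b$ wins if $\pi_t\le b$, and then pays $\pi_t$.

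Money is scaled so that the penalty for a missing item is $1$. Paying more is never useful, so bids lie in $[0,1]$.

**Assumption 2.1 (Smooth Supply).** There are constants $0<\theta\le\frac12$ and $0<\ell\le1\le L$ such that $\lambda_j(t)\ge\theta$, $W_j(0,t)=0$, and
$$\ell(x'-x)\le W_j(x',t)-W_j(x,t)\le L(x'-x)\qquad(0\le x\le x'\le1).$$

### 2.2 Demand Side

Sections 3–6 allow any market satisfying Assumption 2.1. Section 7 treats the following two. In both, $\delta\in(0,1)$ is fixed, and the $W_j^0$ are distribution functions with $W_j^0(0)=0$ and slopes between $\ell_0>0$ and $L_0$ on $[0,1]$.

**Definition 2.1 (Queueing Market).** In each period $t\in\mathbb Z$, an independent Poisson number of rivals, with mean $\mu$, enters. Rivals have i.i.d. marks $(\sigma,q_1,\dots,q_M)$. A rival stays for $\sigma\ge1$ periods, counting the period of entry, and $\mathbb E\sigma<\infty$. While present, it bids above $x$ on a type $j$ item with probability $q_j(x)$. Each $q_j$ is $C^1$ on $[0,1]$, with $0\le-q_j'\le\kappa q_j$. The rival's *size* is $r=\max_jq_j(0)$, and we require $\mu\,\mathbb E[\sigma r]\le\rho$.

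The state $\mathbf M_t$ lists the present rivals with their marks and departure dates, and
$$W_j(x,t)=W_j^0(x)\big(\delta+(1-\delta)\Pi_j(x,t)\big),\qquad \Pi_j(x,t)=\prod_{\text{rivals present at }t}\big(1-q_j(x)\big).$$

This is the market of [10] with two kinds of smoothing. First, rivals randomize their bids. A nonnegative bid plus Gaussian noise, the device used in [10], satisfies our condition with $\kappa$ depending only on the noise level. Second, each auction has a random floor with law $W_j^0$, and a fraction $\delta$ of auctions attracts no resident rival.

We have $0\le\partial_x\Pi_j\le\kappa$, because this derivative is at most $\kappa$ times the probability that exactly one rival bids above $x$. So the slopes of $W_j$ lie in $[\delta\ell_0,L_0+\kappa]$. Sojourn times may depend on sizes and bids, and there may be a few large rivals or very many small ones.

**Definition 2.2 (Reversible Market).** The state $(\mathbf M_t)$ is a stationary reversible Markov chain whose transition operator is positive semidefinite on $L^2$. Prices satisfy $W_j(x,t)=W_j^0(x)g(\mathbf M_t)$, where $\delta\le g\le1$.

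Every stationary reversible Markov process in continuous time, observed at integer times, is such a chain. No mixing condition is imposed.

### 2.3 The Memory of a Market

In a queueing market, let $c$ be the autocovariance of the total size of the present rivals:
$$c(u)=\mu\,\mathbb E\big[r^2(\sigma-u)^+\big].$$
In a reversible market, let $c$ be the autocovariance of $g(\mathbf M_t)$. By the spectral theorem it is a mixture of sequences $z^u$ with $z\in[0,1]$.

In both cases $c$ is nonnegative, nonincreasing and convex, and $c(0)\le\max(\rho,1)$. Put
$$\Gamma(\tau)=\sum_{u=0}^{\tau-1}\big(c(u)-c(\tau)\big)=\sum_{u=1}^{\tau}u\big(c(u-1)-c(u)\big),$$
so that $\Psi(T)=\sum_{\tau\le T}(1+\Gamma(\tau))/\tau$. The decrements of $c$ are nonnegative and nonincreasing, so $\Gamma$ is nondecreasing and $\Gamma(\tau)/(\tau(\tau+1))$ is nonincreasing. In particular,
$$\Gamma(\tau)\le\Gamma(2\tau)\le4\Gamma(\tau).\tag{2}$$
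In a queueing market,
$$\Gamma(\tau)=\tfrac12\mu\,\mathbb E\big[r^2(\sigma\wedge\tau)\big((\sigma\wedge\tau)+1\big)\big].\tag{3}$$

## 3 Impression Contracts and Regret

Contract $i\in[N]$ asks for $C_i\in\mathbb N$ items, with types in a nonempty set $\mathcal A_i$, by period $T_i$. Every type is targeted by some contract. Let $D_1<\dots<D_K=T$ be the distinct deadlines, let $D_0=0$, and let $I_k$ be the set of periods in $(D_{k-1},D_k]$.

**Assumption 3.1 (Separated Deadlines).** Every $I_k$ has at least $\theta T$ periods.

Write $\mathcal B_{jk}=\{i:j\in\mathcal A_i,\ T_i\ge D_k\}$, and call $(j,k)$ a *cell* if this set is nonempty. In period $t\in I_k$, a policy chooses a bid $b_j(t)$ for each cell $(j,k)$. A won item goes immediately to a contract in $\mathcal B_{jk}$. Over-delivery is allowed and earns nothing.

The *cost* is the sum of the payments plus the number of missing items. Let $\mathrm{OFF}$ be the least cost attainable with all types and prices known in advance. The regret is
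$$\mathrm{Reg}=\mathbb E[\mathrm{Cost}-\mathrm{OFF}]\ge0.$$

**Definition 3.1 (Blind and Informed Policies).** A *blind* policy knows the contracts, the rates $\lambda_j(t)$, and $\theta,\ell,L$. It sees item types, and sees a price only when it wins. An *informed* policy also knows the law of the market, all earlier prices, and $(\mathbf M_s)_{s\le t}$ when it bids in period $t$. Both may randomize.

**Remark 3.1 (Notation).** Assumptions 2.1 and 3.1 are in force throughout, and $\theta$ serves as a common lower bound in all our assumptions. Constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $N,M,\theta,\ell,L$, and in the two special markets also on $\delta,\kappa,\rho$. Unless stated otherwise, they do not depend on $T$, on $\mu$, on the law of the marks, or on the Markov chain.

## 4 Management of Impression Contracts: Preliminaries

Let $\mathcal F$ be the set of continuous functions $F:\mathbb R\to\mathbb R$ with $F(0)=0$, slopes in $[\ell,L]$, and slope exactly $\ell$ outside $[0,1]$. We extend each $W_j(\cdot,t)$ from $[0,1]$ to a member of $\mathcal F$. For a set $E$ of consecutive periods, define
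$$n_{jE}=\sum_{t\in E}\lambda_j(t),\qquad F_{jE}=\frac1{n_{jE}}\sum_{t\in E}\lambda_j(t)W_j(\cdot,t),\qquad \tilde F_{jE}(x)=\frac{\#\{t\in E:\text{type }j,\ \pi_t\le x\}}{n_{jE}}.$$
The norm $\|\cdot\|$ is the supremum over types and over $x\in[0,1]$. The sampling error is $\eta_E=\|\tilde F_E-F_E\|$. We abbreviate $n_{jI_k}$ to $n_{jk}$, and note that $n_{jk}\asymp T$.

### 4.1 Pseudo-bids

As in [10], a vector of pseudo-bids $p\in[0,1]^N$ determines bids $x_{jk}=\max_{i\in\mathcal B_{jk}}p_i$. They satisfy $x_{jk}\le x_{j1}$.

An *assignment* is an array $y_{ijk}\ge0$, $i\in\mathcal B_{jk}$, with cell totals $s_{jk}$ and contract totals $y_i$. Its violation of complementary slackness is
$$\begin{aligned}\Phi(y,p)&=\sum_{i,j,k}y_{ijk}(x_{jk}-p_i)+\sum_i\big[(1-p_i)(C_i-y_i)^++p_i(y_i-C_i)^+\big]\\&=\sum_{j,k}s_{jk}x_{jk}-p\cdot C+\sum_i(C_i-y_i)^+.\end{aligned}\tag{4}$$
The first form shows that $\Phi\ge0$. The second shows that $\Phi$ is convex in $y$, with slope in $[x_{jk}-1,x_{jk}]$ in the coordinate $y_{ijk}$.

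For curves $F=(F_{jk})$ indexed by cells, put
$$D(p;F)=p\cdot C-\sum_{j,k}n_{jk}\int_0^{x_{jk}}F_{jk}.$$
Let $\tilde F$ denote the family $(\tilde F_{jI_k})$.

**Proposition 4.1 (Cost Decomposition).** *We have $\mathrm{OFF}=\max_pD(p;\tilde F)$. Fix the market path and a vector $p$. For a policy with realized assignment $y$, let $d_t=\max_j|b_j(t)-x_{jk}|$ for $t\in I_k$, the maximum being over cells. Then*
$$\mathbb E\big[\mathrm{Cost}-D(p;\tilde F)\big]\asymp\mathbb E\Big[\sum_td_t^2+\Phi(y,p)\Big].$$

**Proof:** Let $x_t$ be the value of $x_{jk}$ for the item in period $t$, omitting periods with no item in a cell. Then $D(p;\tilde F)=p\cdot C-\sum_t(x_t-\pi_t)^+$. This is the Lagrangian dual of the hindsight problem, which is a transportation problem with integer data. The first claim follows from integrality and linear programming duality.

By (4),
$$\mathrm{Cost}-D(p;\tilde F)=\Phi(y,p)+\sum_t\big[(x_t-\pi_t)^+-\mathbf 1\{\text{win at }t\}(x_t-\pi_t)\big].$$
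Given the past, the bracket has mean $\sum_j\lambda_j(t)\int_{x_{jk}}^{b_j(t)}(u-x_{jk})\,dW_j(u,t)$. This lies between $\theta\ell d_t^2/2$ and $Ld_t^2/2$. ∎

### 4.2 Plans

A *plan* for curves $F_{jk}\in\mathcal F$ is a pair $(y,p)$ with
$$\Phi(y,p)=0,\qquad s_{jk}=n_{jk}F_{jk}(x_{jk}).$$
These are the subgradient conditions for maximizing the concave function $D(\cdot;F)$ over $[0,1]^N$, so plans exist. They are the primal-dual solutions of the finite program of [10], with a penalty for shortfall.

**Proposition 4.2 (Stability of Plans).** *Let $(y,p)$ and $(\hat y,\hat p)$ be plans for $F$ and $\hat F$.*

*(a) For every $p'$, $\;D(p;F)-D(p';F)\ge\frac\ell2\sum_{j,k}n_{jk}(x'_{jk}-x_{jk})^2$.*

*(b) If $|\hat F_{jk}(x_{jk})-F_{jk}(x_{jk})|\le\Delta$ in every cell, then $|\hat x_{jk}-x_{jk}|\lesssim\Delta$, $\;|\hat s_{jk}-s_{jk}|\lesssim T\Delta$, and $\Phi(\hat y,p)\lesssim T\Delta^2$.*

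*(c) If $\hat F\le F$, then $\hat x\ge x$.*

**Proof:** See the Appendix.

Part (b) needs accuracy only at the bids of the first plan. It does not require the assignment to be unique.

### 4.3 Censored Estimates

For $b\in\mathbb R$, let $\bar b$ be the nearest point of $[0,1]$. Bidding $\bar b$ on type $j$ throughout $E$ reveals $\tilde F_{jE}$ on $[0,\bar b]$. On that interval, define
$$\hat F_{jE}(x)=\max\Big\{\ell x,\ \inf_{0\le u\le\bar b}\big[\tilde F_{jE}(u)+L(x-u)^+-\ell(u-x)^+\big]\Big\}.$$
Continue it with slope $\ell$ on both sides. Above the last bid, this estimate assumes that supply grows as slowly as possible.

**Proposition 4.3 (Pessimistic Estimate).** *Given the market path, $\mathbb E\eta_E^2\lesssim1/|E|$. Almost surely, $\hat F_{jE}\in\mathcal F$ and*
$$-\eta_E-L(x-b)^+\le\hat F_{jE}(x)-F_{jE}(x)\le\eta_E\qquad(x\in\mathbb R).\tag{5}$$

**Proof:** See the Appendix.

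## 5 Blind Management of Impression Contracts

### 5.1 The Policy

Let $\gamma=\theta^2\ell/(2L)$. If $T<1/\gamma$, every policy has regret at most $2T\lesssim1$, so assume $T\ge1/\gamma$. Let $m$ be the largest integer with $T_0:=2^m-1\le\gamma T$. Then $T_0\asymp T$ and $T_0\le|I_1|/2$.

**Learning.** Divide the first $T_0$ periods into epochs $E_1,\dots,E_m$ with $|E_e|=2^{e-1}$. Keep an array of *quotas* $\bar y_{ijk}$, initially zero. At the start of $E_e$:

1. Compute a plan $(y^e,p^e)$ for the whole original portfolio, using the curve $\hat F_{jE_{e-1}}$ in every cell of type $j$. For $e=1$, use the curve $\ell x$.
2. Add $\omega_ey^e$ to the quotas, where $\omega_e=|E_e|/T_0$.
3. Bid $x^e_{j1}$ on type $j$ throughout the epoch.

After learning, the quotas stay at $\bar y=\sum_e\omega_ey^e$, with cell totals $\bar s_{jk}$.

**Pacing.** Divide the remaining periods of each $I_k$ into epochs $H_1,H_2,\dots$, each taking half of what is left, rounded up. Put $H_0=E_m$.

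Each cell $(j,k)$ is paced separately. Write $n_f=n_{jH_f}$ and $\nu_f=\sum_{f'\ge f}n_{f'}$. Let $Q_1$ be $\bar s_{jk}$ minus the number of items already won in the cell. In epoch $H_f$, solve
$$\hat F_{jH_{f-1}}(b_f)=Q_f/\nu_f$$
for $b_f\in\mathbb R$, and bid $\bar b_f$. At the end of the epoch, set
$$Z_f=(\text{type }j\text{ items won in }H_f)+\ell n_f(b_f-\bar b_f),\qquad Q_{f+1}=Q_f-Z_f.$$
The second term of $Z_f$ writes off the part of the target that would need a bid outside $[0,1]$.

**Assignment.** In both phases, an item won in a cell goes to the eligible contract with the largest *residual*. This is its current quota in that cell minus what it has received from the cell.

### 5.2 Regret in an Arbitrary Market

For each epoch $E$ other than $E_1$, let $E^-$ be the epoch whose estimate is used during $E$. The schedule has two properties.

- We have $|E^-|\asymp|E|$, and both epochs lie in a window of $O(|E|)$ consecutive periods.
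- Each range $[2^u,2^{u+1})$ contains the lengths of $O(1)$ epochs.

Define the *energy* of the market path by
$$\mathcal E=\sum_{E\ne E_1}|E|\,\|F_E-F_{E^-}\|^2.$$

**Theorem 5.1 (Blind Upper Bound).** *Under Assumptions 2.1 and 3.1, the policy of Section 5.1 satisfies, for every market path,*
$$\mathbb E[\mathrm{Cost}-\mathrm{OFF}\mid\text{market path}]\lesssim\log T+\mathcal E.$$

**Proof:** Fix the path, and put $\mathcal E'=1+\mathcal E+\sum_E|E|\eta_E^2$. By Proposition 4.3, $\mathbb E\mathcal E'\lesssim\log T+\mathcal E$. We will use the inequality
$$\sum_{f\ge0}2^{-f}\Big(\sum_{h\le f}a_h\Big)^2\lesssim\sum_{h\ge0}2^{-h}a_h^2.\tag{6}$$
It follows from the Cauchy–Schwarz bound $(\sum_{h\le f}a_h)^2\lesssim\sum_{h\le f}2^{(f-h)/2}a_h^2$.

Let $(y^*,p^*)$ be a plan that uses $F^*_j=F_{jE_m}$ in every cell of type $j$. We apply Proposition 4.1 with $p=p^*$. Since $\mathrm{OFF}\ge D(p^*;\tilde F)$, it suffices to bound the means of $\sum_td_t^2$ and $\Phi(y,p^*)$.

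*Step 1: learning.* Put $\alpha_e=\|F_{E_e}-F^*\|+\eta_{E_e}$ and $\alpha_0=\alpha_{-1}=1$. Let $\Delta_e=\alpha_{e-1}+\alpha_{e-2}$. Applying (6) to the learning epochs in reverse order gives
$$\sum_{e=1}^{m+1}2^e\Delta_e^2\lesssim\mathcal E'.\tag{7}$$

By (5), the curves used for plan $e$ are at most $F^*+\alpha_{e-1}$. Their pointwise maximum with $F^*$ therefore lies in $\mathcal F$ and is within $\alpha_{e-1}$ of $F^*$. Compare both plans with a plan for this maximum. Parts (c) and (b) of Proposition 4.2 give
$$x^e_{j1}\ge x^*_{j1}-O(\alpha_{e-1})\ge x^*_{jk}-O(\alpha_{e-1}).$$
So the bids in $E_e$ reveal nearly all the prices that matter. By (5) again,
$$|\hat F_{jE_e}(x^*_{jk})-F_j^*(x^*_{jk})|\lesssim\Delta_{e+1}.\tag{8}$$
The initial curve $\ell x$ satisfies (8) with $e=0$. Proposition 4.2(b) now gives, for $1\le e\le m$,
$$|x^e_{jk}-x^*_{jk}|\lesssim\Delta_e,\qquad|s^e_{jk}-s^*_{jk}|\lesssim T\Delta_e,\qquad\Phi(y^e,p^*)\lesssim T\Delta_e^2.\tag{9}$$
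Since $\omega_eT\asymp2^e$ and $\Phi$ is convex in $y$, (7) yields
$$\sum_{t\le T_0}d_t^2+\Phi(\bar y,p^*)\lesssim\mathcal E'.\tag{10}$$

*Step 2: pacing.* Fix a cell. Write $x^*=x^*_{jk}$, $\;b_0=x^m_{j1}$ and $\varepsilon_0=\sqrt{\mathcal E'/T}$.

By (9), $\bar s_{jk}$ is within $O(\sum_e2^e\Delta_e)$ of $n_{jk}F_j^*(x^*)$. The number of type $j$ wins in $E_e$ is within $O(2^e(\alpha_e+\Delta_e))$ of $n_{jE_e}F_j^*(x^*_{j1})$. Hence, by (7) and Cauchy–Schwarz,
$$|Q_1/\nu_1-F^*_j(x^*)|\lesssim\frac1T\sum_{e\le m+1}2^e\Delta_e\lesssim\varepsilon_0.$$
Together with (8) for $e=m$, this gives $|b_1-x^*|\lesssim\varepsilon_0$. Also $b_0\ge x^*-O(\varepsilon_0)$ by (9), so $(b_1-b_0)^+\lesssim\varepsilon_0$.

For $f\ge1$, put
$$\varepsilon_f=\|F_{H_f}-F_{H_{f-1}}\|+\eta_{H_f}+\eta_{H_{f-1}},\qquad z_f=Q_f/\nu_f-Z_f/n_f.$$
The definition of $Z_f$ gives $|Z_f/n_f-F_{jH_f}(b_f)|\le\eta_{H_f}$, even when $b_f\notin[0,1]$. So (5) implies
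$$-\varepsilon_f-L(b_f-b_{f-1})^+\le z_f\le\varepsilon_f.\tag{11}$$
If $H_f$ is not the last epoch, then $Q_{f+1}/\nu_{f+1}-Z_f/n_f=(\nu_f/\nu_{f+1})z_f$, and $\nu_f/\nu_{f+1}\le3/\theta$. Therefore
$$\Big|\hat F_{jH_f}(b_{f+1})-\hat F_{jH_f}(b_f)-\frac{\nu_f}{\nu_{f+1}}z_f\Big|\le2\varepsilon_f.\tag{12}$$

The upper bound in (11), together with (12), gives $(b_{f+1}-b_f)^+\lesssim\varepsilon_f$. We showed this separately for $f=0$. The lower bound in (11) then gives $|z_f|\lesssim\varepsilon_f+\varepsilon_{f-1}$, and (12) gives the same bound for $|b_{f+1}-b_f|$. Thus
$$|b_f-x^*|+|z_f|\lesssim\sum_{h\le f}\varepsilon_h.$$
Since $|H_f|\asymp2^{-f}T$, inequality (6) yields
$$\sum_{f\ge1}|H_f|\big((b_f-x^*)^2+z_f^2\big)\lesssim\mathcal E'.\tag{13}$$
With (10), this proves $\sum_td_t^2\lesssim\mathcal E'$.

*Step 3: assignment.* Let $V_{ej}$ be the number of type $j$ wins in $E_e$, and put
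$$G=\sum_{e,j}(V_{ej}-\omega_es^e_{j1})^+.$$
Given the past, $V_{ej}$ is a sum of independent Bernoulli variables. Its mean $v$ is at most $|E_e|Lx^e_{j1}$. By the choice of $\gamma$,
$$\omega_es^e_{j1}\ge|E_e|\,\theta^2\ell x^e_{j1}/\gamma\ge2v.$$
For $v>0$ we have $(V-2v)^+\le(V-v)^2/(4v)$. Each term of $G$ therefore has mean at most $\frac14$, and $\mathbb EG\lesssim\log T$.

Fix a cell. Let $o=\sum_i(y_{ijk}-\bar y_{ijk})^+$ and $w=\bar s_{jk}-s_{jk}$ at the end of the horizon. During learning the residuals sum to at least $-G$, so the largest is at least $-G$. Hence no residual falls below $-G-1$ in that phase.

If some final residual is positive, every item won during pacing went to a contract with positive residual, so $o\le N(G+1)$. Otherwise $o=-w$. In both cases $o\le(-w)^++N(G+1)$.

By the slope bounds after (4), the cell contributes to $\Phi(y,p^*)-\Phi(\bar y,p^*)$ at most
$$x^*o+(1-x^*)(o+w)\le\psi(w)+N(G+1),\qquad\psi(w)=(1-x^*)w^++x^*(-w)^+.$$
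If $H_F$ is the last pacing epoch, then
$$w=n_Fz_F+\sum_f\ell n_f(b_f-\bar b_f),\qquad n_F\le1.$$
The function $\psi$ is sublinear. It satisfies $\psi(z)\le1+z^2$ and $\psi(b-\bar b)\le(b-x^*)^2$. So (13) gives $\psi(w)\lesssim\mathcal E'$.

Summing over cells and using (10), we get $\Phi(y,p^*)\lesssim\mathcal E'+G$. Taking expectations completes the proof. ∎

**Corollary 5.1 (Mixing, Perturbed and Periodic Markets).** *The same policy has all of the following guarantees.*

*(a) If the curves form a stationary process with strong mixing coefficients $\alpha_{\rm mix}(u)$, then $\mathrm{Reg}\lesssim(1+\sum_{u\le T}\alpha_{\rm mix}(u))\log T$.*

*(b) If the curves are within $\epsilon$ of fixed curves in all but $B$ periods, then $\mathrm{Reg}\lesssim\log T+\epsilon^2T+B$.*

*(c) If the curves and arrival rates have period $B$, then $\mathrm{Reg}\lesssim\log T+B$.*

**Proof:** See the Appendix.

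## 6 The Limits of Informed Bidding

Let $\mathcal J$ be the set of types targeted by the contracts with deadline $T$. For bids $\beta=(\beta_j)_{j\in\mathcal J}$, let $X_\tau(\beta)$ be the number of items they would win in the last $\tau$ periods. Define the *forecast variance*
$$v_\tau=\inf_{\beta\in[\theta/L,\,1-\theta/2]^{\mathcal J}}\mathrm{Var}\big(X_\tau(\beta)\mid\mathbf M_s,\ s\le T-\tau+1\big).$$

Let $\mathcal S$ be the event of *adequate supply*: some assignment has $y_i\ge C_i$ for all $i$, and $s_{jk}\le n_{jk}F_{jI_k}(1-\theta)$ in every cell. This event depends only on the market path.

**Theorem 6.1 (Informed Lower Bound).** *Suppose that Assumptions 2.1 and 3.1 hold and that every $C_i\ge\theta T$. Then every informed policy satisfies*
$$1+\mathrm{Reg}\gtrsim\sum_{\tau\le\theta T}\frac{\mathbb E[\mathbf 1_{\mathcal S}\,v_\tau]}{\tau^2}.$$

**Proof:** For each market path, let $(y^*,p)$ be a plan for the true curves $F_{jI_k}$. Define $d_t$ as in Proposition 4.1.

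*Step 1: regret controls the bids.* By Proposition 4.2(a), every $p'$ satisfies
$$D(p';\tilde F)-D(p;\tilde F)\le\sum_{j,k}n_{jk}\Big(\eta_{I_k}|x'_{jk}-x_{jk}|-\tfrac\ell2(x'_{jk}-x_{jk})^2\Big)\le\sum_{j,k}\frac{n_{jk}\eta_{I_k}^2}{2\ell}.$$
The right side has mean $O(1)$. Proposition 4.1 therefore gives
$$\mathbb E\Big[\sum_td_t^2+\Phi(y,p)\Big]\lesssim1+\mathrm{Reg}.\tag{14}$$

*Step 2: the range of the pseudo-bids.* If $p_i<1$, then $y_i^*\ge C_i$, and contract $i$ is served only by cells with $x_{jk}=p_i$. Hence $\theta T\le TLp_i$. So $p_i\ge\theta/L$ for all $i$.

On $\mathcal S$, we also have $p_i\le1-\theta$ for all $i$. Otherwise, consider the set of contracts with $p_i>1-\theta$. Every cell eligible for one of them gives this set all its planned supply, which exceeds $n_{jk}F_{jI_k}(1-\theta)$. The set is then over-delivered, contradicting $\Phi(y^*,p)=0$.

*Step 3: the remaining demand is a forecast.* From now on, index the last $\lfloor\theta T\rfloor$ periods by $\tau=T-t+1$. They all lie in $I_K$. Define the following at the start of period $\tau$:

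- $\beta^\tau_j$ is the larger of $\theta/L$ and the policy's bid on type $j$;
- $R_\tau$ is the total of $C_i$ minus deliveries so far, over contracts with deadline $T$, projected onto $[0,\tau]$;
- $O_\tau$ is the event that all current bids are at most $1-\theta/2$.

All three are known to the policy. Given the market history, earlier items and the policy's randomization are independent of the remaining items. Thus
$$\mathbb E[\mathbf 1_{O_\tau}v_\tau]\le\mathbb E\big[\mathbf 1_{O_\tau}(X_\tau(\beta^\tau)-R_\tau)^2\big].\tag{15}$$
We compare both $X_\tau(\beta^\tau)$ and $R_\tau$ with $V_\tau$, the number of items actually won in the last $\tau$ periods.

By Step 2, $|\beta^\tau_j-x_{jK}|\le d_\tau$. The difference $X_\tau(\beta^\tau)-V_\tau$ is a sum of terms in $\{-1,0,1\}$, one for each $u\le\tau$. Given the market path and the past, term $u$ is nonzero with probability at most $L(d_\tau+d_u)$. Put
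$$h_\tau=d_\tau+\frac1\tau\sum_{u\le\tau}d_u.$$
The conditional means sum to at most $L\tau h_\tau$ in absolute value. The remaining martingale has second moment at most $L\tau\,\mathbb Eh_\tau$. Hardy's inequality gives $\sum h_\tau^2\le9\sum d_\tau^2$. Since $h_\tau/\tau\le h_\tau^2+\tau^{-2}$, we obtain
$$\sum_\tau\frac{\mathbb E(X_\tau(\beta^\tau)-V_\tau)^2}{\tau^2}\lesssim1+\mathbb E\sum_\tau d_\tau^2.\tag{16}$$

Next, let $U=\sum_{i:T_i=T}|C_i-y_i|$. Then $|V_\tau-R_\tau|\le\min(\tau,U)$. There are two cases.

- If $x_{jK}\le1-\theta/4$ for all $j\in\mathcal J$, the contracts with deadline $T$ have pseudo-bids in $[\theta/L,1-\theta/4]$. Then $U\lesssim\Phi(y,p)$ by (4), while $\sum_\tau\min(1,U/\tau)^2\le2U$.
- Otherwise, $d_\tau\ge\theta/4$ on $O_\tau$.

In either case,
$$\sum_\tau\mathbf 1_{O_\tau}\frac{(V_\tau-R_\tau)^2}{\tau^2}\lesssim\Phi(y,p)+\sum_\tau d_\tau^2.\tag{17}$$
Inequalities (14)–(17) give $\sum_\tau\mathbb E[\mathbf 1_{O_\tau}v_\tau]/\tau^2\lesssim1+\mathrm{Reg}$.

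Finally, on $\mathcal S\setminus O_\tau$, Step 2 gives $d_\tau\ge\theta/2$. There $v_\tau/\tau^2\le1\lesssim d_\tau^2$, so (14) bounds this part as well. ∎

## 7 Optimal Regret

### 7.1 Matching the Bounds

In the markets of Section 2.2, the energy and the forecast variance are both governed by $\Gamma$.

**Proposition 7.1 (Allan Variance).** *In a queueing or reversible market, every epoch $E\ne E_1$ satisfies*
$$|E|\;\mathbb E\|F_E-F_{E^-}\|^2\lesssim\Gamma(|E|).$$

**Proof:** See the Appendix.

A lower bound needs contracts that are exposed to the market. It cannot hold, for example, if demand is so large that buying every item priced below the penalty is optimal.

**Assumption 7.1 (Large, Feasible Contracts).** Every $C_i\ge\theta T$. In addition:

- In a queueing market, $\mathbb P(\mathcal S)\ge\theta$, and every rival has $q_j(0)\ge\theta r$ for some $j\in\mathcal J$. The latter is automatic if $\mathcal J=[M]$.
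- In a reversible market, $\mathbb P(\mathcal S)=1$, and the ratios $\lambda_j(t)/\lambda_1(t)$ do not depend on $t$.

**Proposition 7.2 (Forecast Variance).** *In a queueing or reversible market satisfying Assumption 7.1,*
$$\mathbb E[\mathbf 1_{\mathcal S}v_\tau]\gtrsim\tau\big(1+\Gamma(\tau)\big)\qquad(2\le\tau\le\theta T).$$

**Proof:** See the Appendix.

**Theorem 7.1 (Optimal Regret).** *Consider a queueing or reversible market under Assumptions 2.1 and 3.1. The blind policy of Section 5.1 has regret $O(\Psi(T))$. If Assumption 7.1 also holds, then*
$$1+\mathrm{Reg}(\text{blind policy})\;\asymp\;\Psi(T)\;\asymp\;1+\inf_{\text{informed policies}}\mathrm{Reg}.$$
*The constants depend only on $N,M,\theta,\ell,L,\delta,\kappa,\rho$.*

**Proof:** Theorem 5.1 and Proposition 7.1 bound the blind regret by a constant times $\log T+\sum_E\Gamma(|E|)$. By (2),
$$\Gamma(n)\lesssim\sum_{n/2\le\tau\le n}\Gamma(\tau)/\tau.$$
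Each dyadic range contains $O(1)$ epoch lengths, so the blind regret is $O(\Psi(T))$.

By Theorem 6.1 and Proposition 7.2, every informed policy has
$$1+\mathrm{Reg}\gtrsim\sum_{2\le\tau\le\theta T}\frac{1+\Gamma(\tau)}\tau.$$
If $\theta T\ge4$, this sum is comparable to $\Psi(T)$ by (2). Otherwise $\Psi(T)\lesssim1$. Every blind policy is an informed policy, so the three quantities are comparable. ∎

**Example 7.1 (Sojourn Times).** Let all rivals have one fixed size $r>0$, let the mean population $\mu\,\mathbb E\sigma$ be fixed, and suppose Assumption 7.1 holds. Equations (1) and (3) give the following orders. Here constants may also depend on the fixed quantities and on the tail exponent and tail constants.

| Sojourn time | Optimal regret |
|---|---|
| $\sigma=S\le T$ | $\log T+S\log(eT/S)$ |
| $\sigma=S\ge T$ | $\log T+T^2/S$ |
| $\mathbb P(\sigma>u)\asymp u^{-\alpha}$, $\alpha>2$ | $\log T$ |
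| $\mathbb P(\sigma>u)\asymp u^{-2}$ | $\log^2T$ |
| $\mathbb P(\sigma>u)\asymp u^{-\alpha}$, $1<\alpha<2$ | $T^{2-\alpha}$ |
| $\mathbb P(\sigma>u)\asymp1/(u\log^2u)$ | $T/\log^2T$ |

The same policy attains every row without being told which applies.

### 7.2 Receding Horizon Control with the Mean Curve

Take $N=M=1$ and $\lambda_1\equiv1$, and let $\overline W=\mathbb EW(\cdot,t)\in\mathcal F$ be the exact mean supply curve. With $Q_t$ items still owed, the receding horizon rule of [10] bids
$$b(t)=\overline W^{-1}\Big(\frac{Q_t}{T-t+1}\Big),$$
projected onto $[0,1]$.

**Proposition 7.3 (The Cost of Averaging).** *In a queueing or reversible market with $\theta\le C_1/T\le\overline W(1-\theta)$, this rule satisfies*
$$1+\mathrm{Reg}\gtrsim\sum_{u=0}^{T-1}c(u).$$

**Proof:** See the Appendix.

Unlike (1), this bound charges for rivals who outlast the contract. When $\sigma=T^2$ in Example 7.1, the rule has linear regret and the blind policy has regret $O(\log T)$. The last row of the table is a single ergodic market, independent of $T$. There the rule has regret at least of order $T/\log T$, so its ratio to the optimum is again unbounded.

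## 8 Conclusion

For smoothed $M/G/\infty$ markets and one-factor reversible markets, with large, feasible contracts and separated deadlines, the autocovariance determines the optimal regret up to a constant factor. A DSP attains that order from the prices of its own wins, by matching the length of its estimation window to the time scale of its next decision. Re-solving with the long-run supply curve does not always attain it.

The constants are not sharp, and they depend on the numbers of contracts and types. The results do not cover step supply curves, or rivals who react to the DSP's bids.

## A Proofs

**Proof of Proposition 4.2.** (a) By (4) and the definition of a plan,
$$D(p;F)-D(p';F)=\Phi(y,p')+\sum_{j,k}n_{jk}\int_{x_{jk}}^{x'_{jk}}\big(F_{jk}(u)-F_{jk}(x_{jk})\big)\,du.$$
The first term is nonnegative, and each integral is at least $\frac\ell2(x'_{jk}-x_{jk})^2$.

(b) Write $a_{jk}=|\hat x_{jk}-x_{jk}|$. Since $\Phi(y,p)=\Phi(\hat y,\hat p)=0$, the second form of (4) gives
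$$\Phi(\hat y,p)+\Phi(y,\hat p)=\sum_{j,k}(\hat s_{jk}-s_{jk})(x_{jk}-\hat x_{jk})\le\sum_{j,k}n_{jk}\big(\Delta a_{jk}-\ell a_{jk}^2\big).$$
Hence
$$\Phi(\hat y,p)+\frac\ell2\sum_{j,k}n_{jk}a_{jk}^2\le\frac{T\Delta^2}{2\ell}.$$
The claims follow from $n_{jk}\asymp T$ and $|\hat s_{jk}-s_{jk}|\le n_{jk}(\Delta+La_{jk})$.

(c) The bids of $p\vee\hat p$ are $x\vee\hat x$, and those of $p\wedge\hat p$ are at most $x\wedge\hat x$. Since $F\ge0$ on $[0,1]$,
$$D(p\vee\hat p;F)-D(\hat p;F)\ge D(p;F)-D(p\wedge\hat p;F)\ge0.$$
The function $D(\cdot;\hat F)-D(\cdot;F)$ is nondecreasing, so $D(p\vee\hat p;\hat F)\ge D(\hat p;\hat F)$. Part (a), applied to $\hat F$, gives $x\vee\hat x=\hat x$. ∎

**Proof of Proposition 4.3.** Fix a type $j$. By symmetrization, $\mathbb E\sup_xn_{jE}^2(\tilde F_{jE}(x)-F_{jE}(x))^2$ is at most
$$4\,\mathbb E\sup_x\Big(\sum_{t\in E}\epsilon_t\mathbf 1\{\text{type }j,\ \pi_t\le x\}\Big)^2,$$
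where the $\epsilon_t$ are independent signs. Condition on the items and sort them by price. The supremum is then over partial sums of at most $|E|$ signs. Doob's inequality bounds the display by $16|E|$. Since $n_{jE}\ge\theta|E|$, the first claim follows.

Infima and maxima preserve slopes in $[\ell,L]$. Also $\hat F_{jE}(0)=0$, because $\tilde F_{jE}(0)=0$ almost surely. So $\hat F_{jE}\in\mathcal F$.

With $F_{jE}$ in place of $\tilde F_{jE}$, the defining formula returns $F_{jE}$. The error on $[0,\bar b]$ is therefore at most $\eta_E$. The difference $\hat F_{jE}-F_{jE}$ vanishes below $0$, is nonincreasing with slope at least $-L$ on $[\bar b,1]$, and is constant above $1$. This proves (5). ∎

**Proof of Corollary 5.1.** Each pair $E,E^-$ lies in a window of $n\asymp|E|$ periods. For each $j$, we can write, as a sum over that window,
$$F_{jE}-F_{jE^-}=\sum_ta_tW_j(\cdot,t),\qquad\sum_ta_t=0,\qquad|a_t|\lesssim1/n.\tag{18}$$

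(a) The squared supremum of (18) is at most $\int_0^1(\sum_ta_t\partial_xW_j(x,t))^2dx$. By stationarity, the inner sum has mean zero. The derivatives are bounded by $L$, so their covariance at lag $u$ is at most $4L^2\alpha_{\rm mix}(u)$ in absolute value. Each of the $O(\log T)$ epochs thus contributes $O(1+\sum_{u\le T}\alpha_{\rm mix}(u))$ to $\mathbb E\mathcal E$.

(b) Every $F_E$ is within $O(\epsilon+\min(1,B/|E|))$ of the fixed curves. The schedule satisfies $\sum_E|E|\min(1,B/|E|)^2\lesssim B$.

(c) The same argument applies with $\epsilon=0$, using the weighted average over one period as the fixed curve. ∎

**Proof of Proposition 7.1.** We use (18). Suppose that $f_t$ is stationary and that $k(u)=\mathbb Ef_0f_u$ satisfies
$$|k(u)-k(n)|\lesssim c(u)-c(n)\qquad(0\le u\le n).\tag{19}$$
Since the weights sum to zero,
$$\mathbb E\Big(\sum_ta_tf_t\Big)^2=\sum_{s,t}a_sa_t\big(k(|s-t|)-k(n)\big)\lesssim\frac{\Gamma(n)}n.\tag{20}$$
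In a reversible market, take $f_t=g(\mathbf M_t)$ and apply (2).

In a queueing market, fix $j$ and drop it from the notation. Put
$$\bar q(x)=\mu\,\mathbb E[\sigma q(x)],\qquad c_u(x,x')=\mu\,\mathbb E[(\sigma-u)^+q(x)q(x')].$$
The product formula for Poisson processes gives
$$\mathbb E\big[\Pi(x,0)\Pi(x',u)\big]=\exp\big(-\bar q(x)-\bar q(x')+c_u(x,x')\big).\tag{21}$$
We may differentiate under the expectations, because $|\partial_x\Pi|\le\kappa$ and $|q'|\le\kappa r$. At $x'=x$, this gives
$$\mathbb E\big[\partial_x\Pi(x,0)\,\partial_x\Pi(x,u)\big]=e^{-2\bar q+c_u}\big((\partial_1c_u-\bar q')^2+\partial_1\partial_2c_u\big).$$
The quantities $\bar q,\bar q',c_u,\partial_1c_u,\partial_1\partial_2c_u$ are all $O(1)$. Between lags $u$ and $n$, each of the last three changes by at most $(1+\kappa)^2(c(u)-c(n))$. So (19) holds, uniformly in $x$, for both $f_t=\Pi(x,t)$ and $f_t=\partial_x\Pi(x,t)$.

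Let $\phi(x)=\sum_ta_t\Pi(x,t)$. The difference in (18) equals $(1-\delta)W^0\phi$, and
$$\sup_{[0,1]}\phi^2\le2\int_0^1\big(\phi^2+\phi'^2\big).$$
Now apply (20) and (2). ∎

**Proof of Proposition 7.2.** Number the last $\tau$ periods $0,\dots,\tau-1$, and condition on the market up to period $0$. Fix $\beta$ in the range defining $v_\tau$.

Given the whole path, $X_\tau(\beta)$ is a sum of independent Bernoulli variables. Their means lie in $[\theta^2\ell/L,\,1-\theta\ell/2]$. By the law of total variance, the conditional variance of $X_\tau(\beta)$ is at least a constant times $\tau$, plus the conditional variance of
$$Y=\sum_t\sum_{j\in\mathcal J}\lambda_j(t)W_j(\beta_j,t).$$
Since $\mathbb P(\mathcal S)\ge\theta$, it remains to obtain $\tau\Gamma(\tau)$ from $Y$.

*Reversible market.* Here $Y$ equals $\sum_t\lambda_1(t)g(\mathbf M_t)$ times a factor that is bounded below uniformly in $\beta$. The transition operator is self-adjoint, so
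$$\mathbb E\,\mathrm{Cov}\big(g(\mathbf M_s),g(\mathbf M_t)\mid\mathbf M_0\big)=c(|s-t|)-c(s+t)\ge0.$$
Keep only the last $w=\lfloor\tau/2\rfloor$ values of $s$ and $t$, for which $c(s+t)\le c(w)$. These terms sum to at least
$$\sum_{u<w}(w-u)\big(c(u)-c(w)\big)\ge\frac w2\,\Gamma(w)\gtrsim\tau\Gamma(\tau),$$
by Chebyshev's sum inequality and (2). Since $\lambda_1(t)\ge\theta$ and $\mathbb P(\mathcal S)=1$, the claim follows.

*Queueing market.* We use two facts about a Poisson process with intensity $\nu$.

- If $Y$ is a square-integrable function of the process, and $D_zY$ is its change when a point $z$ is added, then $\mathrm{Var}\,Y\ge\int(\mathbb ED_zY)^2\nu(dz)$. The right side is the first term of the Fock space expansion of the variance [11, Chapter 18].
- Two bounded functions that both decrease when points are added are nonnegatively correlated. This is the Harris–FKG inequality [11, Chapter 20].

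Apply the first fact to the rivals who enter after period $0$. Let $\zeta$ be the product of $1-r$ over the rivals present at period $0$. The conditional mean of every $\Pi_j(\beta_j,t)$ is at least $e^{-\rho}\zeta$.

Add a rival who enters in period $\tau-u$, where $1\le u<\tau$. It multiplies $\Pi_j(\beta_j,t)$ by $1-q_j(\beta_j)$ in $\sigma\wedge u$ of the periods. For some $j\in\mathcal J$, we have $q_j(\beta_j)\ge e^{-\kappa}\theta r$. All the changes have the same sign, so the conditional mean of $-D_zY$ is at least a constant times $\zeta r(\sigma\wedge u)$.

By (3) and (2), the conditional variance of $Y$ is therefore at least a constant times
$$\zeta^2\mu\sum_{u=1}^{\tau-1}\mathbb E\big[r^2(\sigma\wedge u)^2\big]\ge\zeta^2\sum_{u=1}^{\tau-1}\Gamma(u)\gtrsim\zeta^2\tau\Gamma(\tau).$$
This holds uniformly in $\beta$. Both $\zeta^2$ and $\mathbf 1_{\mathcal S}$ decrease when rivals are added. The second fact gives
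$$\mathbb E[\mathbf 1_{\mathcal S}\zeta^2]\ge\mathbb P(\mathcal S)\,\mathbb E\zeta^2\ge\theta e^{-2\rho},$$
which completes the proof. ∎

**Proof of Proposition 7.3.** Put $\Theta(t)=\sum_{u<t}c(u)$. The first bid is $b=\overline W^{-1}(C_1/T)$, which lies in $[\theta/L,1-\theta]$.

In both markets, the autocovariance of $W(b,t)$ is comparable to $c$. For the queueing market this follows from (21). Since $c$ is nonincreasing,
$$\mathrm{Var}\sum_{s\le t}W(b,s)\asymp t\,\Theta(t).$$

Let $F$ be the true curve averaged over $[T]$. Its plan bids $x=\min\{1,F^{-1}(C_1/T)\}$. If $x<1$, then $|F(b)-\overline W(b)|\le L|x-b|$. If $x=1$, then $|x-b|\ge\theta$. Hence
$$\mathbb E(x-b)^2\gtrsim\mathrm{Var}\,F(b)\gtrsim\Theta(T)/T.$$

Let $Y_t$ be the number of wins before period $t$, minus $(t-1)C_1/T$. For $t\le T/2$, we have $|b(t)-b|\lesssim|Y_t|/T$. Split $Y_t$ into the sampling martingale, the sum of $W(b,s)-\overline W(b)$, and the sum of $W(b(s),s)-W(b,s)$. In $L^2$ norm,
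$$\|Y_t\|_2\lesssim\sqrt{t(1+\Theta(T))}+\frac1T\sum_{s<t}\|Y_s\|_2.$$
Gronwall's inequality gives
$$\mathbb E(b(t)-b)^2\lesssim t(1+\Theta(T))/T^2.$$

Now use $(b(t)-x)^2\ge\frac12(x-b)^2-(b(t)-b)^2$, and sum over $t\le\epsilon T$ for a sufficiently small constant $\epsilon$. This gives
$$1+\sum_t\mathbb E(b(t)-x)^2\gtrsim\Theta(T).$$
The same bound is immediate if $T<1/\epsilon$. Inequality (14) completes the proof. ∎
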